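\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,array,tabularx}
\usepackage[margin=1in]{geometry}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{Below the Infimal Penalty: Least Superior Penalties for Symmetric Proper Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scoring rule for $c$ classes is superior if every correct prediction scores
better than every error. Ahmadian (2026) found the infimal constant penalty on
errors that achieves this: $\lambda^\ast=\frac12-\frac1c$ for the Brier score
and $\lambda^\ast=\log(c/2)$ for the logarithmic score. We minimise over all
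penalty functions that preserve propriety. For the logarithmic score the
constant is not optimal. We give a positive penalty, strictly below
$\lambda^\ast$ on every error, that yields a strictly proper and superior rule.
Averaged over the simplex, it costs a truthful forecaster less than $1.423$ for
every $c$, whereas the cost of $\lambda^\ast$ grows like $\log c$. When
penalties of either sign are allowed, we find the least possible cost exactly,
and one strictly proper rule attains it at all distributions simultaneously.
For the Brier score the opposite holds: propriety and superiority force a
penalty of at least $\lambda^\ast$ on each individual error. A curvature
criterion separates the two behaviours among separable scores. For every
continuous, non-negative, symmetric proper score, we compute $\lambda^\ast$,
show that a penalty of least cost exists, and characterise its saving over the
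constant within a factor of two.
\end{abstract}

\section{Introduction}

A score used to compare classifiers is often asked to do two things: reward
honest probabilities, and prefer a right answer to a wrong one. Strict
propriety expresses the first demand. \citet{agw} call the second
\emph{superiority}. They show that the Brier and logarithmic scores lack it
when there are $c\ge3$ classes, and restore it by adding a constant to the
score of every error. \citet[Theorem 2 and Corollary 4]{ahmadian} determines
the infimum of the constants that work,
\[
\lambda^\ast=\tfrac12-\tfrac1c\quad\text{(Brier)},\qquad
\lambda^\ast=\log\tfrac c2\quad\text{(logarithmic)}.
\]
To our knowledge this is the best existing result on the size of the penalty.

The value $\lambda^\ast$ is dictated by errors near the two-way tie
$(\frac12,\frac12,0,\dots,0)$, yet it is charged on every error. Superiority
alone would allow a smaller charge elsewhere. The obstacle is propriety: once
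the penalty varies with the forecast, a forecaster may gain by moving towards
reports where it is low. We ask how small a penalty can be when it may depend
arbitrarily on the forecast and the true class, provided the penalised rule
stays proper.

The two classical scores give opposite answers. The Brier score becomes nearly
constant close to a vertex of the simplex, so it cannot offset the incentives
of a varying penalty there. Propriety carries this restriction from the
vertices to every forecast. The logarithmic score keeps enough curvature near
the vertices for the penalty to be lowered everywhere.

The contributions, in order of priority, are as follows. The \emph{cost} of a
penalty is its expected value for a truthful forecaster.
\begin{itemize}
\item For the logarithmic score, the penalty of least cost in closed form
(Theorem~\ref{thm:least}), and a penalty with values in $(0,\lambda^\ast)$ that
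gives a strictly proper, superior rule (Theorem~\ref{thm:positive}). Each
lowers the average cost by a factor of order at least $\log c$
(Corollary~\ref{cor:average}).
\item For the Brier score, and every symmetric score with finite limits at the
vertices, a proof that no penalty can fall below $\lambda^\ast$ on even one
error (Theorem~\ref{thm:rigid}).
\item A criterion that decides between these cases for separable scores
(Theorem~\ref{thm:dichotomy}). In the Tsallis family the change occurs exactly
at the logarithmic score.
\item For every symmetric base, a formula for $\lambda^\ast$
(Proposition~\ref{prop:endpoints}), the existence of a least cost, and a
necessary and sufficient condition for the constant to attain it
(Theorem~\ref{thm:general}).
\end{itemize}

Section~\ref{sec:prelim} gives definitions and Section~\ref{sec:related}
reviews earlier work. Section~\ref{sec:bounds} proves the general lower bounds,
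Section~\ref{sec:log} treats the logarithmic base, and
Section~\ref{sec:constant} determines when a constant is optimal.
Sections~\ref{sec:published}--\ref{sec:conclusion} compare the new rules with
the published ones, state limitations, and conclude.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c\ge3$, and forecasts and true distributions lie in the open
simplex $\Delta_c^\circ$, the domain on which \citet{ahmadian} treats the
logarithmic score. The uniform forecast is $u$. For a positive vector $x$ we
write $|x|=\sum_jx_j$, and $x_{-i}$ for $x$ with coordinate $i$ deleted. Let
\[
C_i=\{x\in(0,\infty)^c: x_i=\max_jx_j\}.
\]
Homogeneous means positively homogeneous of degree one, $\log^+=\max(\log,0)$,
and $\KL$ is the Kullback--Leibler divergence.

A scoring rule $T$ gives a real score $T(p,j)$ to forecast $p$ when class $j$
occurs; lower is better. We write $T(p)$ for the vector of these scores and put
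$T(x)=T(x/|x|)$. The rule is \emph{proper} if $q\cdot T(q)\le q\cdot T(p)$ for
all $p,q$, and \emph{strictly proper} if equality forces $p=q$. The
\emph{entropy} of a proper rule is $H(x)=x\cdot T(x)=\min_px\cdot T(p)$. It is
concave, homogeneous and continuous on $(0,\infty)^c$, and propriety gives
\begin{equation}\label{eq:sandwich}
(x'-x)\cdot T(x')\ \le\ H(x')-H(x)\ \le\ (x'-x)\cdot T(x).
\end{equation}
Thus $T(x)$ is a supergradient of $H$ at $x$, and is the gradient if $T$ is
continuous there.

Classes are ranked by decreasing probability, with ties broken by a fixed
order. The predicted class $\delta(p)$ is the class of rank one; this is
Convention B of \citet{ahmadian}. The pair $(p,j)$ is \emph{correct} if
$j=\delta(p)$ and an \emph{error} otherwise. The indicator of an error,
$L(p,j)$, is a proper rule, since $q\cdot L(p)=1-q_{\delta(p)}$. A rule is
\emph{superior} if every correct pair scores strictly less than every error,
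and \emph{weakly superior} if equality is also allowed.

\medskip\noindent\textbf{Definition (base).} A \emph{base} is a non-negative
proper rule $S$ that is continuous on $\Delta_c^\circ$ and invariant under
relabelling of the classes. Its entropy is $G$, so that $\nabla G=S$.

\medskip
Examples are $S_{BS}(p,j)=1-2p_j+\|p\|_2^2$ and $S_{LL}(p,j)=-\log p_j$. For
$0<\eps<1$ let $z_{ij}^\eps$ have entries $1$ in positions $i,j$ and $\eps$
elsewhere. Since $G$ is non-negative and non-decreasing in each coordinate, we
may define
\[
\tau=G(u),\qquad \sigma=\lim_{\eps\to0}\tfrac12G(z_{ij}^\eps),\qquad
\lambda^\ast=\tau-\sigma .
\]
So $\tau$ is the entropy of a $c$-way tie and $\sigma$ that of a two-way tie.

\medskip\noindent\textbf{Definition (penalty).} A \emph{penalty} is any real
function $\Lambda(p,j)$ that vanishes on correct pairs. It is
\emph{admissible} if $S+\Lambda$ is proper and weakly superior. Its
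\emph{cost} is $K_\Lambda(x)=x\cdot\Lambda(x)$.

\medskip
No continuity, symmetry or sign is assumed of $\Lambda$. We use the weak forms
of the two properties so that infima are attained. For a strictly proper base
this changes no infimum: if $\Lambda$ is admissible, then by
Proposition~\ref{prop:endpoints} below the penalty
$(1-\eps)\Lambda+\eps(\lambda^\ast+1)L$ gives a strictly proper and superior
rule.

\section{Related work}\label{sec:related}

\subsection{Proper scoring rules and their entropies}

The description of proper rules as supergradients of homogeneous concave
functions is due to \citet{mccarthy} and \citet{hb}; see also \citet{gr}. That
a symmetric proper rule gives better scores to more probable classes is known
\citep[Lemmas 4.2 and 4.4]{resin}. The curvature condition in
Theorem~\ref{thm:dichotomy} is analogous to the one that singles out the binary
logarithmic loss in \citet{vovk}, in a different problem.

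\subsection{Scores that reward correct decisions}

Besides the two papers on superiority, the closest construction is the padded
logarithmic score of \citet{resin}, designed for top-list predictions. For
lists of length one it scores a correct prediction by $-\log\max_jp_j$ and
every error by $\log\frac{c-1}{1-\max_jp_j}$. In our terms it has an admissible
non-constant penalty. It is not strictly proper, however, and its penalty
exceeds $\lambda^\ast$ on some errors. \citet{damani} combine a correctness
reward with a binary proper score for language models; their correctness term
is constant. Table~\ref{tab:position} gives the comparison.

\begin{table}[htbp]
\centering
\caption{The closest earlier results.}\label{tab:position}
\begin{tabularx}{\textwidth}{YYYY}
\hline
Work & Bases & Modification & Minimality\\
\hline
\citet{agw} & Brier, logarithmic & Constant penalty & Not addressed\\
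\citet{ahmadian} & Brier, logarithmic & Constant penalty & Among constants\\
\citet{resin} & Symmetric & Padding & Not addressed\\
This paper & Symmetric & Arbitrary penalty & Among all penalties\\
\hline
\end{tabularx}
\end{table}

\subsection{Serial cost sharing}

Our lower bound integrates along the path $t\mapsto(\min(p_l,t))_l$. This path,
and the weights $1/(m(m-1))$ it produces, come from serial cost sharing
\citep{ms,fm}. We borrow that device, but use no theorem about cost sharing.

\section{What propriety and superiority require of a penalty}\label{sec:bounds}

\subsection{The endpoints for an arbitrary base}

\begin{proposition}[endpoints]\label{prop:endpoints}
For every base, the supremum of $S$ over correct pairs is $\tau$, and the
infimum over errors is $\sigma$. Hence $\lambda L$ is admissible if and only if
$\lambda\ge\lambda^\ast$, and $S+\lambda L$ is superior for
$\lambda>\lambda^\ast$.
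\end{proposition}

\begin{proof}
Let $p'$ be $p$ with coordinates $i,j$ exchanged. Propriety and symmetry give
\[
0\le p\cdot S(p')-p\cdot S(p)=(p_i-p_j)\bigl(S(p,j)-S(p,i)\bigr).
\]
Tied classes have equal scores by symmetry, so $p_i\ge p_j$ implies
$S(p,i)\le S(p,j)$. For $i=\delta(p)$ it follows that
\[
S(p,i)\le G(p)\le p\cdot S(u)=\tau,
\]
with equality at $p=u$. For $j\ne i$,
\[
2S(p,j)\ge S(p,i)+S(p,j)=\lim_{\eps\to0}z_{ij}^\eps\cdot S(p)\ge2\sigma.
\]
At the forecast proportional to $z_{12}^\eps$, classes $1$ and $2$ have the same
score, which is at most $\frac12G(z_{12}^\eps)$ because $S\ge0$. One of them is
an error, so the infimum is $\sigma$. Errors at $u$ score $\tau$, so
$\lambda^\ast\ge0$. The last assertion follows because $L$ is proper.
\end{proof}

This recovers both constants of \citet{ahmadian}. It also shows that a penalty
is admissible exactly when $T=S+\Lambda$ is proper and
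\begin{equation}\label{eq:floor}
T(p,j)\ge\tau\quad\text{on every error.}
\end{equation}

\subsection{The cost ignores the largest coordinate}

\begin{lemma}\label{lem:top}
Let $\Lambda$ be a penalty with $S+\Lambda$ proper. For each $i$ there is a
continuous homogeneous function $k_i$ on $(0,\infty)^{c-1}$ such that
$K_\Lambda(x)=k_i(x_{-i})$ for all $x\in C_i$.
\end{lemma}

\begin{proof}
Let $H=G+K_\Lambda$ be the entropy of $T=S+\Lambda$, and let $x\in C_i$. For
$t>0$ the predicted class at $x+te_i$ is $i$, so $T(x+te_i,i)=S(x+te_i,i)$,
which is continuous in $t$. By \eqref{eq:sandwich}, it is the derivative of both
$H(x+te_i)$ and $G(x+te_i)$. The continuous homogeneous function
$K_\Lambda=H-G$ is therefore constant on the ray $t\ge0$.
\end{proof}

\citet{ahmadian} suggests replacing the constant by a cost matrix, or by one
constant per true class. If the most probable class is still the one predicted,
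this always destroys propriety.

\begin{corollary}[cost matrices]\label{cor:matrix}
Let $\Lambda(p,j)=A_{\delta(p),j}$ for a matrix $A$ with zero diagonal. If
$S+\Lambda$ is proper, all off-diagonal entries of $A$ are equal.
\end{corollary}

\begin{proof}
By continuity, $K_\Lambda(x)=\sum_lA_{il}x_l$ on all of $C_i$. Comparing the two
expressions on $C_i\cap C_j$ gives $A_{ij}=A_{ji}$, and $A_{il}=A_{jl}$ for
$l\ne i,j$. So $A$ is symmetric and each column is constant off the diagonal.
\end{proof}

The case $S=0$ is the observation of \citet{gneiting}. The corollary shows that
adding a base cannot repair it. Predicting a Bayes decision for $A$ instead
does preserve propriety, by the definition of a Bayes decision, but changes
which pairs are errors.

\subsection{A lower bound on the cost}

Call $p$ \emph{sorted} if $p_1\ge\dots\ge p_c$. Formulas stated for sorted
forecasts apply to any forecast once its classes are numbered by rank. For
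sorted $p$ define the clipped vectors and their masses by
\[
p^{(m)}_l=\min(p_l,p_m),\qquad s_m=|p^{(m)}|=mp_m+\sum_{l>m}p_l .
\]
Then $s_1=1$, $s_c=cp_c$ and $s_m-s_{m+1}=m(p_m-p_{m+1})$. For
$2\le m\le j\le c$ put
\[
w_{jm}=\frac1{m(m-1)}\quad(m<j),\qquad w_{jj}=\frac1{j-1}.
\]
For fixed $j$ these weights sum to one. They are the law of $\min(j,Z)$, where
$\Pr(Z=m)=1/(m(m-1))$ for $m\ge2$. If $q$ is sorted and the numbers $a_{m,l}$
satisfy $a_{m,1}=\dots=a_{m,m}$, exchanging the order of summation gives
\begin{equation}\label{eq:swap}
\sum_{j=2}^cq_j\sum_{m=2}^jw_{jm}\,a_{m,j}
=\sum_{m=2}^c\frac1{m(m-1)}\sum_{l=1}^cq^{(m)}_l\,a_{m,l}.
\end{equation}
In particular, taking $a\equiv1$ and $q=p$,
\begin{equation}\label{eq:mass}
\sum_{m=2}^c\frac{s_m}{m(m-1)}=1-p_1 .
\end{equation}

\begin{proposition}[lower bound]\label{prop:lower}
For every base, every admissible penalty and every sorted $p$,
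\[
K_\Lambda(p)\ \ge\ \sum_{m=2}^c\frac{\tau s_m-G(p^{(m)})}{m(m-1)},
\]
and each term of the sum is non-negative.
\end{proposition}

\begin{proof}
Let $T=S+\Lambda$ have entropy $H$. Put $p_{c+1}=0$, $p^{(c+1)}=0$ and
$H(0)=G(0)=0$. We claim that for $1\le m\le c$,
\begin{equation}\label{eq:step}
H(p^{(m)})-H(p^{(m+1)})\ \ge\
\frac{G(p^{(m)})-G(p^{(m+1)})}{m}+(m-1)\,\tau\,(p_m-p_{m+1}).
\end{equation}
For $m=c$ the right side is $cp_c\tau$, and the claim holds because every entry
of $T(u)$ is at least $\tau$. If $p_m=p_{m+1}$, both sides vanish.

Otherwise let $x(t)=(\min(p_l,t))_l$. For $p_{m+1}<t\le p_m$ the largest
coordinates of $x(t)$ are exactly the first $m$. These classes share a base
score $f(t)$, and $\frac{d}{dt}G(x(t))=mf(t)$. One of them is predicted and
receives $f(t)$ under $T$. The other $m-1$ receive at least $\tau$, by
\eqref{eq:floor}. So \eqref{eq:sandwich} gives, for $p_{m+1}\le t'<t\le p_m$,
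\[
H(x(t))-H(x(t'))\ge(t-t')\bigl(f(t)+(m-1)\tau\bigr).
\]
Summing over a partition of $[p_{m+1},p_m]$ and letting its mesh tend to zero
proves \eqref{eq:step}.

Adding \eqref{eq:step} over $m$ yields
\[
H(p)\ge G(p)-\sum_{m=2}^c\frac{G(p^{(m)})}{m(m-1)}+\tau(1-p_1),
\]
which is the stated bound by \eqref{eq:mass}. Its terms are non-negative
because $G(x)\le x\cdot S(u)=\tau|x|$.
\end{proof}

Keeping only the term $m=2$ at $z=z_{ij}^\eps$ gives, by homogeneity,
$K_\Lambda(z)\ge\frac12(\tau|z|-G(z))$. Every admissible penalty therefore
satisfies
\begin{equation}\label{eq:tie}
\liminf_{\eps\to0}K_\Lambda(z_{ij}^\eps)\ge\lambda^\ast .
\end{equation}

\section{The logarithmic base}\label{sec:log}

Here $S=S_{LL}$, $\tau=\log c$ and $\lambda^\ast=\log(c/2)$. Both penalties of
this section are defined through ranks, so we first reduce propriety to a
statement about sorted forecasts. Write $q^\downarrow$ for the sorted
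rearrangement of $q$.

\begin{lemma}\label{lem:sort}
Suppose that at each forecast $p$ the rule $T$ gives the class of rank $j$ the
score $t_j(p^\downarrow)$. Suppose also that, for all sorted $p,q$:
\begin{itemize}
\item[(a)] $t_j(p)\le t_{j+1}(p)$, with strict inequality if $p_j>p_{j+1}$;
\item[(b)] $q\cdot t(p)>q\cdot t(q)$ if $p\ne q$.
\end{itemize}
Then $T$ is strictly proper.
\end{lemma}

\begin{proof}
Let $p,q$ be arbitrary and number the classes by their rank under $p$. The
rearrangement inequality, (a) and (b) give
\[
q\cdot T(p)=q\cdot t(p)\ge q^\downarrow\cdot t(p)\ge
q^\downarrow\cdot t(q^\downarrow)=q\cdot T(q).
\]
Suppose equality holds. Then $q^\downarrow=p$. Also $q_i\ge q_j$ whenever
$p_i>p_j$, since otherwise exchanging $q_i$ and $q_j$ would strictly lower
$q\cdot t(p)$. So $q$ can be sorted by permuting within blocks on which $p$ is
constant. Such a permutation fixes $p$, whence $q=p$.
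\end{proof}

\subsection{The least penalty}

For sorted $p$ and a true class of rank $j\ge2$, define
\begin{equation}\label{eq:least}
\Lambda^{\min}(p,j)=\sum_{m=2}^jw_{jm}\log\frac{c\,p_j}{s_m}.
\end{equation}
The rule $T^{\min}=S_{LL}+\Lambda^{\min}$ has $T^{\min}(p,1)=-\log p_1$ and,
for $j\ge2$,
\begin{equation}\label{eq:rule}
T^{\min}(p,j)=\log c-\sum_{m=2}^jw_{jm}\log s_m
=\log c+\sum_{m=1}^{j-1}\frac1m\log\frac{s_m}{s_{m+1}},
\end{equation}
where the second form follows by summation by parts. It is computed by one sort
and running sums.

\begin{theorem}[least penalty]\label{thm:least}
For the logarithmic base:
\begin{itemize}
\item[(i)] $\Lambda^{\min}$ is admissible and $T^{\min}$ is strictly proper.
\item[(ii)] $\Lambda^{\min}(p,j)<\log(c/2)$ on every error.
\item[(iii)] For every admissible $\Lambda$ and every $p$,
\[
K_\Lambda(p)\ \ge\ K_{\Lambda^{\min}}(p)
=\sum_{m=2}^c\frac{s_m}{m(m-1)}\KL\bigl(p^{(m)}/s_m\,\big\|\,u\bigr).
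\]
If equality holds at a forecast $p$ with a unique largest coordinate, then
$\Lambda(p,j)=\Lambda^{\min}(p,j)$ for all $j$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The masses $s_m$ are non-increasing, so \eqref{eq:rule} gives
\eqref{eq:floor}. It also gives condition (a) of Lemma~\ref{lem:sort}, because
$-\log p_1\le\log c$ and $s_j>s_{j+1}$ whenever $p_j>p_{j+1}$.

For condition (b), set $\pi_1(p)=p_1$ and $\pi_m(p)=s_m(p)/(m(m-1))$ for
$m\ge2$. By \eqref{eq:mass}, $\pi(p)$ is a probability vector. It determines the
$s_m$, and hence the sorted vector $p$. For sorted $p,q$, identity
\eqref{eq:swap} with $a_{m,l}=\log s_m(p)$ gives
\[
q\cdot T^{\min}(p)=(1-q_1)\log c-q_1\log p_1-\sum_{m=2}^c\pi_m(q)\log s_m(p).
\]
Subtracting the same expression with $q$ in place of $p$,
\begin{equation}\label{eq:div}
q\cdot T^{\min}(p)-q\cdot T^{\min}(q)=\KL\bigl(\pi(q)\,\|\,\pi(p)\bigr).
\end{equation}
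This is positive unless $p=q$, so Lemma~\ref{lem:sort} applies.

(ii) For $2\le m\le j$, the first two coordinates of $p^{(m)}$ equal $p_m$ and
the third is positive. So $s_m>2p_m\ge2p_j$, and every logarithm averaged in
\eqref{eq:least} is below $\log(c/2)$.

(iii) Apply \eqref{eq:swap} with $q=p$ and $a_{m,l}=\log(c\,p_l^{(m)}/s_m)$.
This gives the stated formula for $K_{\Lambda^{\min}}$. Since
$s_m\KL(p^{(m)}/s_m\|u)=s_m\log c-G(p^{(m)})$, it equals the lower bound of
Proposition~\ref{prop:lower}.

Now let $T=S_{LL}+\Lambda$, and let $H$ and $H^{\min}$ be the entropies of $T$
and $T^{\min}$. Then $x\cdot T(p)\ge H(x)\ge H^{\min}(x)$ for all $x$. If the
costs agree at $p$, equality holds at $x=p$, so $T(p)$ is a supergradient of
$H^{\min}$ there. By \eqref{eq:rule}, tied classes of rank at least two receive
equal scores, so $T^{\min}$ is continuous at any $p$ with a unique largest
coordinate. At such a point $H^{\min}$ is differentiable, and its only
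supergradient is $T^{\min}(p)$.
\end{proof}

A correct prediction scores $\log c$ only at $u$. So $T^{\min}$ satisfies the
strict inequality of superiority except when the correct forecast is exactly
uniform.

\subsection{A positive penalty below $\lambda^\ast$}

The penalty $\Lambda^{\min}$ has non-negative cost, but it is negative on some
errors. Taking positive parts in \eqref{eq:least} and adding a compensating term
removes the negative values, and also the exception at $u$. For sorted $p$ and
$j\ge2$ define
\begin{equation}\label{eq:positive}
\Lambda^+(p,j)=\sum_{m=2}^jw_{jm}\Bigl[\log^+\frac{c\,p_j}{s_m}+b_m\Bigr],
\qquad b_m=\sum_{l=3}^c\min\Bigl(\frac{p_l}{s_m},\frac1c\Bigr).
\end{equation}

\begin{theorem}[positive penalty]\label{thm:positive}
The rule $T^+=S_{LL}+\Lambda^+$ is strictly proper and superior. On every error,
\[
0<\Lambda^+(p,j)<\log(c/2).
\]
Moreover $K_{\Lambda^+}(p)<K_{\Lambda^{\min}}(p)+1$ for every $p$.
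\end{theorem}

\begin{proof}
\emph{An auxiliary rule.} For $r\in\Delta_c^\circ$ put
\[
B(r,j)=\log^+\frac1{cr_j}+\sum_{l=1}^c\min\Bigl(r_l,\frac1c\Bigr)-\frac2c .
\]
With $\zeta_l=\min(r_l,1/c)$ we have
$q\cdot B(r)=\sum_l[\zeta_l-q_l\log(c\zeta_l)]-2/c$. The $l$th term is minimised
over $\zeta_l\in(0,1/c]$ at $\min(q_l,1/c)$. So $B$ is proper, and
$q\cdot B(q)\le q\cdot B(u)<1$.

Let $2\le m\le j$. For $l\le m$ we have $p_l/s_m\ge p_m/s_m\ge1/c$. Hence
\[
b_m=\sum_{l=3}^c\min\bigl(p^{(m)}_l/s_m,1/c\bigr),\qquad
B(p^{(m)},j)=\log^+\frac{s_m}{cp_j}+b_m .
\]
Since $\log^+t=\log t+\log^+(1/t)$,
\begin{equation}\label{eq:plusB}
T^+(p,j)=T^{\min}(p,j)+\sum_{m=2}^jw_{jm}B(p^{(m)},j)\qquad(j\ge2).
\end{equation}

\emph{Superiority.} Each $b_m$ is positive, so by \eqref{eq:rule} and
\eqref{eq:plusB} every error scores strictly more than $\log c$. Every correct
pair scores at most $\log c$.

\emph{Strict propriety and cost.} For sorted $p,q$, equations \eqref{eq:swap}
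and \eqref{eq:plusB} give
\[
q\cdot T^+(p)=q\cdot T^{\min}(p)+\sum_{m=2}^c\frac{q^{(m)}\cdot B(p^{(m)})}{m(m-1)} .
\]
Each term of the sum is minimised at $p=q$, because $B$ is proper. With
\eqref{eq:div} this proves condition (b) of Lemma~\ref{lem:sort}. At $p=q$ the
sum is less than $1-q_1$ by \eqref{eq:mass}, which proves the bound on the cost.

For condition (a), superiority gives $T^+(p,1)<T^+(p,2)$. For $j\ge2$,
\[
T^+(p,j)=\mathbb E\,\phi\bigl(j,\min(j,Z)\bigr),\qquad
\phi(j,m)=\max\Bigl(-\log p_j,\ \log\frac c{s_m}\Bigr)+b_m .
\]
Since $p_j$ and $s_m$ are non-increasing, $\phi$ is non-decreasing in both
arguments. If $p_j>p_{j+1}$ then $s_j>s_{j+1}$, so $\phi(j+1,j+1)>\phi(j,j)$.
The event $Z>j$ has positive probability, so $T^+(p,j+1)>T^+(p,j)$ in that case.
Lemma~\ref{lem:sort} now applies.

\emph{Size of the penalty.} Positivity follows from $b_m>0$. For $2\le m\le j$
let $\theta=p_m/s_m$, so that $1/c\le\theta<1/2$. Then
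$\log^+(cp_j/s_m)\le\log(c\theta)$ and
$b_m\le\sum_{l\ge3}p^{(m)}_l/s_m=1-2\theta$. Each bracket in
\eqref{eq:positive} is therefore at most
\[
\log\frac c2+\log(2\theta)+1-2\theta<\log\frac c2 . \qedhere
\]
\end{proof}

\subsection{The size of the saving}

\begin{corollary}[average cost]\label{cor:average}
Let $p$ be uniformly distributed on the simplex and let $h_c=\sum_{n=1}^c1/n$.
For every $c\ge3$,
\[
\mathbb E\,K_{\Lambda^{\min}}(p)<0.423,\qquad
\mathbb E\,K_{\Lambda^+}(p)<1.423,\qquad
\mathbb E\,K_{\lambda^\ast L}(p)=\Bigl(1-\frac{h_c}c\Bigr)\log\frac c2 .
\]
\end{corollary}

\begin{proof}
Every entry of $T^{\min}(u)$ is $\log c$, so propriety gives
$K_{\Lambda^{\min}}(p)\le\log c-G(p)$. Also
$K_{\lambda^\ast L}(p)=(1-\max_jp_j)\lambda^\ast$. The uniform distribution on
the simplex satisfies the standard identities $\mathbb E\,G(p)=h_c-1$ and
$\mathbb E\max_jp_j=h_c/c$. Finally, $h_c-\log c$ exceeds Euler's constant, which
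exceeds $0.577$. The middle bound follows from Theorem~\ref{thm:positive}.
\end{proof}

\section{When a constant penalty is optimal}\label{sec:constant}

\subsection{Bases that are flat at the vertices}

Write $(R,y)$ for the vector with first coordinate $R$ and remaining
coordinates $y$. Call a base \emph{flat at the vertices} if, for all
$y,y'\in\Delta_{c-1}^\circ$,
\begin{equation}\label{eq:flat}
G\Bigl(R,\frac{y+y'}2\Bigr)-\frac{G(R,y)+G(R,y')}2\longrightarrow0
\qquad(R\to\infty).
\end{equation}
This holds whenever $S(p)$ tends to a finite vector $v$ as $p$ tends to the
vertex $e_1$. Indeed, \eqref{eq:sandwich} then gives
$G(R,y')-G(R,y)\to(y'-y)\cdot v_{-1}$, which is linear in $y'-y$. In particular
the Brier score and the spherical score $1-p_j/\|p\|_2$ are flat at the
vertices.

\begin{theorem}[pointwise minimality]\label{thm:rigid}
If the base is flat at the vertices, every admissible penalty satisfies
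$\Lambda(p,j)\ge\lambda^\ast$ on every error.
\end{theorem}

\begin{proof}
Let $T=S+\Lambda$ have entropy $H$, and fix an error $(p,j)$. Relabel so that
$\delta(p)=1$. By Lemma~\ref{lem:top}, $H(R,y)=G(R,y)+k_1(y)$ for
$y\in\Delta_{c-1}^\circ$ and $R\ge1$. The left side is concave in $y$. Letting
$R\to\infty$ and using \eqref{eq:flat} shows that $k_1$ is midpoint concave on
$\Delta_{c-1}^\circ$, and so concave there by continuity. Being homogeneous,
$k_1$ is then superadditive. Thus
\[
K_\Lambda(x+x')\ge K_\Lambda(x)+K_\Lambda(x')\qquad(x,x'\in C_1).
\]
Take $z=z_{1j}^\eps\in C_1$ and $t>0$. By \eqref{eq:sandwich},
\[
t\,z\cdot T(p)\ge H(p+tz)-H(p)\ge G(p+tz)-G(p)+tK_\Lambda(z).
\]
Dividing by $t$ and letting $t\to0$ gives $z\cdot\Lambda(p)\ge K_\Lambda(z)$. As
$\eps\to0$ the left side tends to $\Lambda(p,1)+\Lambda(p,j)=\Lambda(p,j)$, and
\eqref{eq:tie} completes the proof.
\end{proof}

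For the Brier base, even an error whose base score is already close to $2$ must
receive the full penalty $\frac12-\frac1c$. For the spherical base the
corresponding value is $2^{-1/2}-c^{-1/2}$.

\subsection{A dichotomy for separable bases}

Let $g$ be continuous on $[0,1]$ with $g(0)=g(1)=0$, and twice continuously
differentiable on $(0,1]$ with $g''<0$. The associated separable score is
\[
S_g(p,j)=g'(p_j)+\sum_l\bigl(g(p_l)-p_lg'(p_l)\bigr).
\]
Concavity of $g$ gives $q\cdot S_g(p)\ge\sum_lg(q_l)$ for every $q$ in the closed
simplex, with equality only at $q=p$. Taking $q$ to be a vertex shows
$S_g\ge0$. So $S_g$ is a strictly proper base with $G(p)=\sum_lg(p_l)$ and
$\lambda^\ast=c\,g(1/c)-2g(1/2)$.

\begin{theorem}[dichotomy]\label{thm:dichotomy}
Suppose that $\kappa=\lim_{t\to0}\bigl(-tg''(t)\bigr)$ exists in $[0,\infty]$.
\begin{itemize}
\item[(i)] If $\kappa=0$, every admissible penalty for $S_g$ is at least
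$\lambda^\ast$ on every error.
\item[(ii)] If $\kappa>0$, there is a penalty with $0<\Lambda<\lambda^\ast$ on
every error for which $S_g+\Lambda$ is strictly proper and superior.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $|y|=1$, the function $G(R,y)$ equals $(R+1)\sum_lg(y_l/(R+1))$ plus a
term independent of $y$. The second derivative of the $l$th summand with
respect to $y_l$ is $tg''(t)/y_l$, where $t=y_l/(R+1)$. As $R\to\infty$ this
tends to zero uniformly on the segment from $y$ to $y'$. So \eqref{eq:flat}
holds and Theorem~\ref{thm:rigid} applies.

(ii) The function $-tg''(t)$ has a positive infimum on $(0,1]$. Choose $\eta>0$
below it. Then $\tilde g(t)=g(t)+\eta\,t\log t$ satisfies the standing
assumptions on $g$, and
\[
S_g=\eta S_{LL}+S_{\tilde g},\qquad
\lambda^\ast=\eta\log(c/2)+\tilde\lambda^\ast,
\]
where $\tilde\lambda^\ast\ge0$ is the constant for $S_{\tilde g}$. Put
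$\Lambda=\eta\Lambda^++\tilde\lambda^\ast L$. By Theorem~\ref{thm:positive} its
values on errors lie in $(0,\lambda^\ast)$. The penalised rule is the sum of
$\eta T^+$, which is strictly proper and superior, and
$S_{\tilde g}+\tilde\lambda^\ast L$, which is proper and weakly superior.
\end{proof}

The Tsallis score of order $\alpha>0$ has $g(t)=(t-t^\alpha)/(\alpha-1)$. It is
the Brier score at $\alpha=2$ and, as a limit, the logarithmic score at
$\alpha=1$. Here $-tg''(t)=\alpha t^{\alpha-1}$. Its constant
$\lambda^\ast=(2^{1-\alpha}-c^{1-\alpha})/(\alpha-1)$ can therefore be lowered on
every error when $\alpha\le1$, and on none when $\alpha>1$.

\subsection{The least cost for an arbitrary base}

In general, the possible saving is the part of the entropy that can be split
off as a function of the unpredicted classes alone. Call a function $\rho$ on
$(0,\infty)^{c-1}$ \emph{removable} if it is symmetric and homogeneous,
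$G(x)-\rho(x_{-1})$ is concave on $C_1$, and
$\limsup_{\eps\to0}\rho(1,\eps,\dots,\eps)\le0$. The zero function is removable.
Let $\bar\rho\ge0$ be the pointwise supremum of all removable functions. Its
definition does not involve superiority.

\begin{lemma}\label{lem:construct}
Let $k$ be symmetric and homogeneous on $(0,\infty)^{c-1}$. Suppose that
$F(x)=G(x)+k(x_{-1})$ is concave on $C_1$, and that $\partial_jF\ge\tau$ for all
$j\ge2$ at every interior point of $C_1$ where $F$ is differentiable. Then some
admissible penalty has cost $k(p_{-\delta(p)})$.
\end{lemma}

\begin{proof}
The function $H(x)=G(x)+k(x_{-\delta(x)})$ is symmetric and equals $F$ on $C_1$.
A concave function is locally Lipschitz and almost everywhere differentiable in
the interior of its domain. Since $k(y)=F(R,y)-G(R,y)$ for $R>\max_ly_l$, the
function $k$ is locally Lipschitz, and so is $F$ on all of $(0,\infty)^c$.

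Let $\delta(p)=1$. Choose interior points $x^n\to p$ of $C_1$ at which $F$ is
differentiable and $\nabla F(x^n)$ converges, say to $v$. Then
$v_1=S(p,1)\le\tau\le v_j$ for $j\ge2$. Concavity and homogeneity give
$v\cdot p=H(p)$, and $v\cdot q\ge H(q)$ for $q\in C_1$. If $q\in C_j$, exchange
its coordinates $1$ and $j$ to obtain $q'\in C_1$. Then
$v\cdot q\ge v\cdot q'\ge H(q')=H(q)$.

Set $T(p)=v$, and define $T$ in the same way when another class is predicted.
We have $q\cdot T(p)\ge H(q)=q\cdot T(q)$ for all $p,q$, so $T$ is proper. It
agrees with $S$ on correct pairs and satisfies \eqref{eq:floor}, so $T-S$ is the
required penalty.
\end{proof}

\begin{theorem}[least cost]\label{thm:general}
For every base there is an admissible penalty whose cost $K^\ast$ satisfies
$K^\ast(p)\le K_\Lambda(p)$ for all admissible $\Lambda$ and all $p$. For sorted
$p$,
\[
\tfrac12\,\bar\rho(p_{-1})\ \le\ \lambda^\ast(1-p_1)-K^\ast(p)\ \le\ \bar\rho(p_{-1}).
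\]
In particular, the constant penalty $\lambda^\ast$ has least cost if and only if
$\bar\rho\equiv0$.
\end{theorem}

\begin{proof}
Let $k^\ast(y)$ be the infimum of $k_i(Py)$ over all admissible penalties, all
$i$ and all permutation matrices $P$, with $k_i$ as in Lemma~\ref{lem:top}. It is
symmetric and homogeneous. Propositions~\ref{prop:endpoints} and~\ref{prop:lower}
give $0\le k^\ast(y)\le\lambda^\ast|y|$.

On $C_1$, each function $G(x)+k_i(Px_{-1})$ is the entropy of a penalised rule
evaluated at a fixed permutation of $x$, and so is concave. By
\eqref{eq:sandwich} and \eqref{eq:floor}, subtracting $\tau x_j$ from it, for any
$j\ge2$, leaves a function that is non-decreasing in $x_j$ in the interior of
$C_1$. Both properties pass to the infimum. Lemma~\ref{lem:construct} applied to
$k^\ast$ gives a penalty of least cost.

The function $\lambda^\ast|y|-k^\ast(y)$ is removable: the concavity condition
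has just been shown, and the limit condition is \eqref{eq:tie}. This proves the
upper bound.

For the lower bound, let $\rho$ be removable and put
$k(y)=\lambda^\ast|y|-\frac12\rho(y)$. Then $F(x)=G(x)+k(x_{-1})$ is concave on
$C_1$, being the average of $G$ and $G-\rho$ plus a linear function. Let $F$ be
differentiable at an interior point $x$ of $C_1$, and let $z=z_{1j}^\eps$.
Concavity and homogeneity give
$z\cdot\nabla(G-\rho)(x)\ge G(z)-\rho(z_{-1})$. Letting $\eps\to0$,
\[
S(x,1)+S(x,j)-\partial_j\rho\ge2\sigma,
\]
where $\partial_j$ denotes the derivative in $x_j$. Since $S(x,1)\le S(x,j)$,
\[
\partial_jF=S(x,j)-\tfrac12\partial_j\rho+\lambda^\ast\ge\sigma+\lambda^\ast=\tau .
\]
Lemma~\ref{lem:construct} now gives $k^\ast\le k$. Take the supremum over $\rho$.
\end{proof}

\section{Relation to the published rules}\label{sec:published}

The results agree with the minimality theorem of \citet{ahmadian} in the worst
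case. By Proposition~\ref{prop:endpoints}, every admissible penalty has supremum
at least $\lambda^\ast$, and for $\Lambda^+$ and $\Lambda^{\min}$ the supremum is
exactly $\lambda^\ast$. For the Brier base, Theorem~\ref{thm:rigid} strengthens
this worst-case bound to a bound on every error. For the logarithmic base,
Theorem~\ref{thm:positive} shows that no error need be charged that much.

Table~\ref{tab:example} evaluates the four logarithmic penalties at one
forecast. The average saving grows without bound in the number of classes. By
Corollary~\ref{cor:average}, the average cost of $\lambda^\ast$ is $2.86$ at
$c=47$ and $6.17$ at $c=1000$, while the bounds $1.423$ and $0.423$ for the new
penalties hold for every $c$.

\begin{table}[htbp]
\centering
\caption{Penalties for the logarithmic base at $p=(0.5,0.3,0.2)$.}\label{tab:example}
\begin{tabular}{lccc}
\hline
Penalty & Class 2 occurs & Class 3 occurs & Cost\\
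\hline
$\log c$ \citep{agw} & $1.099$ & $1.099$ & $0.549$\\
$\log(c/2)$ \citep{ahmadian} & $0.405$ & $0.405$ & $0.203$\\
$\Lambda^+$ & $0.368$ & $0.292$ & $0.169$\\
$\Lambda^{\min}$ & $0.118$ & $-0.144$ & $0.007$\\
\hline
\end{tabular}
\end{table}

\section{Limitations}

The exact minimum in Theorem~\ref{thm:least} is over penalties of either sign.
We have not found the least cost among non-negative penalties for the
logarithmic base; Theorems~\ref{thm:least} and~\ref{thm:positive} locate it
within an additive constant of one. For bases that are neither logarithmic nor
flat at the vertices, Theorem~\ref{thm:general} gives no closed form. All
statements concern forecasts with positive coordinates and penalties that leave
the scores of correct predictions unchanged.

We make no claim that a smaller penalty selects better models, and report no
experiments. A smaller penalty also need not make a rule more sensitive to
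miscalibration. For forecasts with the same ranking, $\pi$ acts as a Markov
kernel, so the divergence \eqref{eq:div} is at most $\KL(q\|p)$.

\section{Conclusion}\label{sec:conclusion}

For every symmetric base, the infimal constant penalty is the entropy of a
$c$-way tie minus that of a two-way tie. Whether a varying penalty can do better
depends on the behaviour of the base near the vertices. For the Brier score no
error can be charged less. For the logarithmic score every error can be charged
less while keeping strict propriety and superiority, and the explicit penalty
\eqref{eq:least} has the least cost at every distribution.

\end{document}
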